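\documentclass{article}
\usepackage{amsmath,amssymb}
\def\eps{\varepsilon}
\def\cT{\mathcal{T}}
\def\hth{\widehat{\theta}}
\def\KL{\mathrm{KL}}

\begin{document}

\begin{center}
\textbf{\large Jointly Optimal Item Selection and Stopping in\\
Adaptive Mastery Tests of Bounded Length}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{\small Abstract:} {\small The modified Haybittle-Peto test
is known to be asymptotically optimal among mastery tests of at most $N$
items that share its item selection rule. We remove the restriction to a
common rule. For a heterogeneous pool of items that cannot be reused, we
construct one test whose expected length exceeds the minimum over all
selection and stopping rules by $O(N^{2/3}\log^{1/3}N)$, uniformly over a
compact range of abilities. It keeps the prescribed type~I error bound and
needs an allowance of the same order in either the maximum length or the
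logarithm of the type~II error bound. The exponent $2/3$ cannot be lowered.
We also characterize the minimum by a deterministic shortest path problem.
The bound on test length costs nothing to first order outside the
indifference region, but can change the leading term inside it.}

\section*{1.\ Introduction}

A computerized mastery test (CMT) decides whether an examinee's ability
$\theta$ satisfies $H_0:\theta\ge\theta_+$ or $H_1:\theta\le\theta_-$.
Either decision is acceptable in the indifference region
$(\theta_-,\theta_+)$. The designer is given error probabilities $\alpha$
and $\beta$, a maximum length $N$, and a pool of items, none of which may be
shown twice. The aim is to select the items and to stop so that the test is
short on average, whatever $\theta$ may be.

Bartroff, Finkelman and Lai (2008, Theorems~2 and~3), extending Lai and Shih
(2004), treated the stopping part of this problem. They fix a selection rule
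$\delta$ whose long-run item frequencies exist, and show that the modified
Haybittle-Peto test is first-order optimal among tests that use $\delta$.
When items cannot be reused, they require the pool to consist of a fixed
number of classes of identical items. Their theory does not compare different
selection rules, although this choice can change the expected length by an
arbitrarily large factor.

Optimal selection is well understood when experiments can be repeated and the
sample size is unbounded. The first-order theory is due to Chernoff (1959)
and Kiefer and Sacks (1963), and Keener (1984) obtained second-order results.
Closest to our problem, Malyutov and Tsitovich (2000) attain the
asymptotically minimal mean length at every distribution, including those in
an indifference region. More recent first-order results include Deshmukh,
Veeravalli and Bhashyam (2021), Degenne and Serr\'e (2026) and, for adaptive
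questioning, Bassamboo, Deep, Juneja and Zeevi (2020).

For a fixed sample size and repeatable experiments, Hayashi (2009) and
Nitinawarat, Atia and Veeravalli (2013) found the best error exponents for
two simple hypotheses. Novikov (2008) characterized optimal truncated tests
with controls by backward induction, for finitely many simple hypotheses.
Clerico, Wegel, Azangulov and Rebeschini (2026) studied deadlines for
i.i.d.\ data and a specified alternative. We know of no earlier result that
optimizes selection and stopping for all $\theta$ at once under a bound on
the sample size, even for repeatable experiments.

The difficulty is that the items which finish soonest on typical responses
may leave too little information for a reliable decision by time $N$ on
atypical ones. We determine how much information must be held in reserve, and
construct a test that takes the shortest route that maintains this reserve.
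Section~2 describes the test and states the optimality theorems. Section~3
gives two examples. The first shows that the optimum of the untruncated
theory can be unattainable, and the second that our remainder term is sharp
up to a logarithmic factor. Section~4 concludes, and the proofs are in the
Appendix.

\section*{2.\ Sequential Design with a Maximum Length and Its Application to CMT}

\subsection*{2.1 The Model and the Classes of Tests}

Let $J$ be a finite pool with $|J|\ge N$, each item being usable once.
Repeatable experiments are covered by placing many copies of each in $J$.
Given the past, the response to item $j$ has density
\begin{equation}\label{model}
f_{\theta,j}(x)=e^{x\tau_j(\theta)-\psi(\tau_j(\theta))}
\end{equation}
from a nondegenerate exponential family, where $\tau_j$ is nondecreasing.
Let $I_j(\theta,\lambda)=\KL(f_{\theta,j},f_{\lambda,j})$ be the
Kullback-Leibler information. Fix a compact interval $\Theta$ of abilities, a
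compact interval $\Lambda$ interior to the natural parameter space, and
$0<\kappa<1$. We assume that $\theta_\pm\in\Theta$ and that, for all $j$ and
all $\lambda<\theta$ in $\Theta$,
\begin{equation}\label{items}
\tau_j(\Theta)\subset\Lambda,\qquad
\kappa\le\frac{\tau_j(\theta)-\tau_j(\lambda)}{\theta-\lambda}\le\frac1\kappa,
\qquad \theta_+-\theta_-\ge\kappa .
\end{equation}
With $A=|\log\alpha|$ and $B=|\log\beta|$, we also assume that
\begin{equation}\label{errors}
\min(A,B)\ge\kappa N,
\end{equation}
so that $N$ is at most of the order of a fixed-length test with these errors.
All constants, and the meaning of ``large $N$,'' depend only on
$\psi,\Theta,\Lambda$ and $\kappa$. Subject to these conditions,
$J,\theta_\pm,\alpha$ and $\beta$ may vary arbitrarily with $N$.

A \emph{test} consists of a selection rule, a stopping time $T$ and a
terminal decision, all possibly randomized. Let $\cT_{\alpha,\beta,N}$ be the
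class of tests with $T\le N$ whose error probability is at most $\alpha$
throughout $H_0$ and at most $\beta$ throughout $H_1$. Let
$\cT^\circ_{\alpha,\beta,N}$ be the larger class in which the error bounds
are imposed only at $\theta_+$ and $\theta_-$. Put
\[
V_\theta(N)=\inf_{\cT_{\alpha,\beta,N}}E_\theta T,\qquad
V^\circ_\theta(N)=\inf_{\cT^\circ_{\alpha,\beta,N}}E_\theta T,
\]
and write $V_\theta(\infty)$ when the whole pool may be used. These infima
allow the test to be tailored to $\theta$.

Bartroff et al.\ (2008) assume $\log\alpha\sim\log\beta$ and take the infimum
over those members of $\cT^\circ_{\alpha,\beta,N}$ that use a given rule
$\delta$ and at least $\rho N$ items, for a fixed $\rho>0$. Their $\theta_-$
is the \emph{implied alternative}, at which the level-$\alpha$ likelihood
ratio test of length $N$ has type~II error $\beta$. The class is then
nonempty, but it may have no room for early stopping. For i.i.d.\ normal
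responses, the Neyman-Pearson lemma shows that it contains only the
fixed-length test. The modified Haybittle-Peto test accordingly concedes
something in type~II error. We shall make a concession in either $\beta$
or~$N$.

\subsection*{2.2 An Efficient Test over All Selection Rules}

For $0\le s\le1$, define Chernoff's (1952) function and the tilted densities
\[
D_j(s)=-\log\int f_{\theta_+,j}^{1-s}f_{\theta_-,j}^{s},\qquad
g_{s,j}=e^{D_j(s)}f_{\theta_+,j}^{1-s}f_{\theta_-,j}^{s}.
\]
For a set $S$ of used items, define the \emph{reserve} by $R_N(S,\cdot)=0$ if
$|S|=N$, and
\begin{equation}\label{reserve}
R_N(S,\cdot)=\operatorname{cav}\,\max_{j\notin S}
\{D_j+R_N(S\cup j,\cdot)\}\qquad\mbox{if }|S|<N,
\end{equation}
where cav denotes the least concave majorant on $[0,1]$.

We identify a pair $z=(x,y)$ with the affine function $z(s)=(1-s)x+sy$, and a
number $h$ with the pair $(h,h)$. Pairs are ordered coordinatewise. The
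coordinates represent the evidence still needed to reject $H_0$ and $H_1$,
respectively. Call $z$ \emph{terminal} if $\min(x,y)\le0$. Call it
\emph{safe at $S$} if
\[
z(s)\le R_N(S,s)\quad\mbox{for some }s\in[0,1],
\]
and call such an $s$ a \emph{witness}. A terminal pair is always safe, and a
safe pair is terminal when $|S|=N$.

At ability $\theta$, the expected evidence from an item $j$ and from a set
$S$ is
\[
w_j^\theta=\big(I_j(\theta,\theta\vee\theta_+),\,
I_j(\theta,\theta\wedge\theta_-)\big),\qquad
w_S^\theta=\sum_{j\in S}w_j^\theta .
\]
A \emph{$\theta$-plan for $z$} is a list of at most $N$ distinct items such
that $z-w_S^\theta$ is safe at $S$ for every initial segment $S$, including
$\emptyset$, and is terminal when $S$ is the whole list. Let $t_\theta(z,N)$
be the length of a shortest $\theta$-plan, or $\infty$ if there is none. This
deterministic quantity is nondecreasing in $z$, and Lemma~1 in the Appendix
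shows that it is finite exactly when $z$ is safe at $\emptyset$.

We now define the \emph{three-stage test}. Put
\[
r_N=(N^2\log N)^{1/3},\qquad h=K_1r_N,\qquad z_0=(A,B),
\]
where $K_1$ is a sufficiently large constant, and suppose that $z_0+h$ is
safe at $\emptyset$. Let $S_k=\{j_1,\dots,j_k\}$ be the first $k$ items and
$X_1,\dots,X_k$ the responses. Each response $X$ produces two factors
$e^+,e^-$, and we set $z_{k+1}=z_k-(\log e^+,\log e^-)$. The test stops at
the first time $M$ at which $z_M=(x_M,y_M)$ is terminal. It accepts $H_0$ if
$y_M\le0$ and rejects $H_0$ otherwise.

\smallskip\emph{Stage 1.} Administer any $m=\lceil r_N\rceil$ items, with
$e^\pm=1$. Let $\hth$ minimize
$|\sum_{i\le m}\{X_i-\psi'(\tau_{j_i}(\theta))\}|$ over $\theta\in\Theta$.

\smallskip\emph{Stage 2.} Follow a shortest $\hth$-plan for $z_0+h/2$,
skipping the items of Stage~1. For item $j$ use
\[
e^+=\frac1N+\Big(1-\frac1N\Big)
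\frac{f_{\hth,j}(X)}{f_{\hth\vee\theta_+,j}(X)},\qquad
e^-=\frac1N+\Big(1-\frac1N\Big)
\frac{f_{\hth,j}(X)}{f_{\hth\wedge\theta_-,j}(X)} .
\]
Before administering $j$, check that $z_k+\log N$ is safe at $S_k\cup j$. If
the check fails or the plan is exhausted, move permanently to Stage~3.

\smallskip\emph{Stage 3.} At each step choose $j\notin S_k$ and $s$ with
$z_k(s)\le D_j(s)+R_N(S_k\cup j,s)$. Administer $j$ and use
$e^\pm=g_{s,j}(X)/f_{\theta_\pm,j}(X)$.

\smallskip
Several ingredients are classical. The stopping rule is a version of Lorden's
(1976) 2-SPRT, with numerators chosen from past data as in Robbins and
Siegmund (1974). The pilot stage follows Kiefer and Sacks (1963). Keeping a
valid continuation available is in the spirit of the conditional error
principle (M\"uller and Sch\"afer, 2001), and concave majorants play a
similar role in repeated games (Aumann and Maschler, 1995). The new points
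are that (\ref{reserve}) is both necessary and sufficient for finishing on
time, up to the margin $h$, and that it leads to the following theorem.

\medskip\textit{Theorem 1.} Assume (\ref{items}) and (\ref{errors}), and
suppose that $\cT^\circ_{\alpha,\beta,N}$ is nonempty. There is a constant
$K$ such that the following hold for all large $N$.

(i) There is a three-stage test in $\cT_{\alpha,\beta',N}$, where
$\beta'=\beta e^{Kr_N}=\beta^{1-o(1)}$, whose length $M$ satisfies
\begin{equation}\label{main}
E_\theta M\le V_\theta(N)+Kr_N\qquad\mbox{for all }\theta\in\Theta .
\end{equation}

(ii) If $|J|\ge(1+\kappa)N$, there is also a three-stage test in
$\cT_{\alpha,\beta,N+Kr_N}$ that satisfies (\ref{main}).

(iii) For both tests, $V_\theta(N)$ in (\ref{main}) can be replaced by
$V^\circ_\theta(N)$ when $\theta\in[\theta_-,\theta_+]$. When
$\theta\notin(\theta_-,\theta_+)$, it can be replaced by $V_\theta(\infty)$
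or by $V^\circ_\theta(N)+K|A-B|$.

\medskip
In particular, if $\log\alpha\sim\log\beta$ then
$E_\theta M\le(1+o(1))V^\circ_\theta(N)$ uniformly on $\Theta$. This is the
efficiency bound of Bartroff et al.\ (2008), with the infimum now taken over
all selection rules as well. No limiting frequencies, item classes or minimum
length are needed. We do require every item to be informative in the sense of
(\ref{items}), whereas they require this on average and verify it for finite
pools through a condition like ours. The next theorem identifies the optimal
length.

\medskip\textit{Theorem 2.} Assume (\ref{items}). For all large $N$ and all
$\theta\in\Theta$:

(i) If (\ref{errors}) holds and $\cT^\circ_{\alpha,\beta,N}$ is nonempty,
then $z_0-h$ is safe at $\emptyset$ and
\[V_\theta(N)\ge t_\theta(z_0-h,N)-1.\]

(ii) If $z_0+h$ is safe at $\emptyset$, then the three-stage test belongs to
$\cT_{\alpha,\beta,N}$ and
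\[V_\theta(N)\le E_\theta M\le t_\theta(z_0+h,N)+h.\]

(iii) If $\theta\notin(\theta_-,\theta_+)$ and $z$ is safe at $\emptyset$,
then $t_\theta(z,N)$ is the smallest size of a set $S$ for which
$z-w_S^\theta$ is terminal.

\medskip
If every item has at least $N$ copies, then $z$ is safe at $\emptyset$ if and
only if $z(s)\le N\max_jD_j(s)$ for some $s$. This is the Hoeffding-type
region of error exponents found by Hayashi (2009). The recursion
(\ref{reserve}) extends it to pools in which good items run out.

\subsection*{2.3 Application: Design of CMT}

In the three-parameter logistic model, $\tau_j(\theta)$ is the log-odds of a
correct answer. The conditions on $\tau_j$ in (\ref{items}) hold on every
compact $\Theta$ if the discriminations are bounded away from $0$ and
$\infty$, the difficulties are bounded, and the guessing parameters are
bounded away from~$1$. All the items may be different. By letting $\Theta$
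grow slowly with $N$, one obtains (\ref{main}) at every real $\theta$, with
$o(N)$ in place of $Kr_N$ in the remainder and the allowance.

For a non-master, Theorem~2(iii) says that a shortest plan takes the items in
decreasing order of $I_j(\theta,\theta_+)$. The gain over a conventional rule
can be arbitrarily large. Consider a pool with many copies of two logistic
items without guessing. Let the second have its difficulty between $\theta_-$
and a cut point $\theta_0\in(\theta_-,\theta_+)$. As its discrimination
grows, its Fisher information at $\theta_0$ tends to $0$, while
$I_2(\theta,\theta_+)\to\infty$ for $\theta\le\theta_-$. The rule that
maximizes Fisher information at $\theta_0$ then uses only the first item, and
needs asymptotically at least $A/I_1(\theta,\theta_+)$ responses. The tests
of Theorem~1 need $A/I_2(\theta,\theta_+)+O(r_N)$.

For most maximum lengths, no concession at all is needed. Suppose that
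$\cT^\circ_{\alpha,\beta,n}$ is nonempty and that the other conditions of
Theorem~1(ii) hold with $N=2n$. Put $k=\lceil Kr_{2n}\rceil$. For
$n+k\le N\le2n$, let $M_N$ be the length of the test obtained by applying
Theorem~1(ii) to $N-k$. This test belongs to $\cT_{\alpha,\beta,N}$. Since
$V_\theta$ is nonincreasing and $V_\theta(n)\le n$,
\begin{equation}\label{average}
\sum_{N=n+k}^{2n}\{E_\theta M_N-V_\theta(N)\}
\le\sum_{N=n+k}^{2n}\{V_\theta(N-k)-V_\theta(N)+k\}\le2kn .
\end{equation}
The terms on the left are nonnegative. Hence, for each $\theta\in\Theta$, the
excess over the optimum of the test's own class is $O(r_n)$ on average over
$N$. Outside the indifference region it is $O(r_n)$ for every such $N$, by
Theorem~1(iii).

\section*{3.\ Two Examples}

\subsection*{3.1 The Cost of the Maximum Length}

Let the responses be normal with unit variance, let $\theta_\pm=\pm1$, and
take $2N$ items of each of two types. At $\theta=-1,0,1$ the means are
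$-\sqrt2,0,\sqrt2$ for type~1 and $-\sqrt{1/2},0,\sqrt{5/2}$ for type~2, and
they are linear on each side of $0$. Then $w_1^0=(1,1)$, $w_2^0=(5/4,1/4)$
and $D_2(s)\le D_1(s)=4s(1-s)$, so $R_N(S,s)=4(N-|S|)s(1-s)$.

Consider a $0$-plan for $(N-d,N-d)$, where $d$ is a positive integer. Suppose
that an initial segment contains $n_2$ items of type~2 and leaves $n$ of the
$N$ steps unused. With $\xi=1-2s$, safety there means that
\[
n_2/4-d\le n_2\xi/2-n\xi^2\qquad\mbox{for some }|\xi|\le1 .
\]
For $n_2=8d$ this forces $n\le4d$. A plan with fewer than $8d$ items of
type~2 needs length at least $N-3d$ to become terminal. In either case the
length is at least $N-4d$.

Now take $A=B=.99N$. The fixed-length test with type~1 items meets the error
bounds, and Theorem~2(i) gives
\[V_0(N)\ge(.96-o(1))N.\]
On the other hand, the 2-SPRT with type~2 items and numerator $f_{0,2}$ meets
the error bounds, always stops before $2N$, and has expected length
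$(.792+o(1))N$ at $\theta=0$. So inside the indifference region the optimal
length of the untruncated theory can be unattainable, even though $N$ exceeds
the fixed sample size by a positive fraction.

\subsection*{3.2 The Cost of Not Knowing the Ability}

Consider the Rasch model, in which $\psi(\eta)=\log(1+e^\eta)$. Take $2N$
hard items with $\tau_j(\theta)=\theta-1$ and $2N$ easy items with
$\tau_j(\theta)=\theta+1$. Let $\theta_\pm=\pm1$ and $A=B=N/20$. Hard items
are best just below $\theta=0$ and easy items just above it, and a test must
spend items to learn which case holds. This trade-off, familiar from partial
monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006), shows that $r_N$ in
Theorem~1 cannot be replaced by $o(N^{2/3})$, even if both concessions are
granted together.

\medskip\textit{Theorem 3.} In this model there is $\eps>0$ such that, for
all large $N$, the class $\cT_{\alpha,\alpha,N}$ is nonempty and every test
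in $\cT^\circ_{\alpha',\alpha',2N}$, where
$\alpha'=\alpha\exp(\eps N^{2/3})$, satisfies
\[
\max_{\theta=\pm N^{-1/3}}\{E_\theta T-V_\theta(N)\}\ge\eps N^{2/3}.
\]

\section*{4.\ Conclusion}

Item selection and stopping can be optimized together, simultaneously over
abilities, for tests of bounded length that never repeat an item. Some
questions remain open. Theorems~1 and~3 differ by a factor $(\log N)^{1/3}$.
Inside the indifference region, we have removed the concession in $\beta$ or
$N$ only in the averaged sense of (\ref{average}). Finally, the results are
asymptotic and we have not studied short tests or computation. For a pool of
$p$ classes, the recursion (\ref{reserve}) and the shortest path problem
involve at most $(N+1)^p$ vectors of class counts, but for a general pool we
do not claim an efficient algorithm.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
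\section*{Appendix: Proofs of Theorems 1--3}

The positive constants $c,C$ may change from line to line and do not depend
on $K_1$. Put $q(s)=s(1-s)$. We write $R$ for $R_N$ and $w_j$ for
$w_j^\theta$ when no confusion can arise. Arbitrary choices are made
measurably, by taking the first eligible item and the smallest eligible $s$.
The proofs use four standard facts.

\smallskip
(a) Let $\eta_s=(1-s)\tau_j(\theta_+)+s\tau_j(\theta_-)$, the natural
parameter of $g_{s,j}$. Then
$D_j(s)=(1-s)\psi(\eta_0)+s\psi(\eta_1)-\psi(\eta_s)$. So $D_j$ vanishes at
$0$ and $1$, and $-D_j''$ is bounded above and below by positive constants.
Hence $D_j\le Cq$, and $D_j-c_0q$ is concave and nonnegative for a constant
$c_0>0$.

(b) The information between natural parameters $\eta$ and $\eta'$ is
$\psi(\eta')-\psi(\eta)-(\eta'-\eta)\psi'(\eta)$. By (\ref{items}),
$c(\theta-\lambda)^2\le I_j(\theta,\lambda)\le C(\theta-\lambda)^2$ on
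$\Theta$. Also, for all $i,j\in J$ and $\theta,\lambda\in\Theta$,
\[
0\le w_j^\theta\le C,\qquad w_i^\theta\le Cw_j^\theta,\qquad
|w_j^\theta-w_j^\lambda|\le C|\theta-\lambda| .
\]

(c) By the same formula, the pair
\[
\ell_{\sigma,j}=\big(\KL(g_{\sigma,j},f_{\theta_+,j}),\,
\KL(g_{\sigma,j},f_{\theta_-,j})\big)
\]
is the tangent line to $D_j$ at $\sigma$. For $\theta\in[\theta_-,\theta_+]$,
$w_j^\theta$ is one of these tangents, and it increases as $\theta$ moves
away from this interval. Therefore $w_j^\theta(s)\ge D_j(s)$ for all
$\theta\in\Theta$ and all $s$.

(d) Suppose that $X_i$ has conditional natural parameter $\eta_i\in\Lambda$,
and that $\eta_i$ and $\gamma_i$ are determined before $X_i$ is observed,
with $|\gamma_i|$ bounded by a constant. If $\log N\le n\le N$, then with
probability at least $1-N^{-2}$,
\[
\max_{k\le n}\Big|\sum_{i\le k}\gamma_i\{X_i-\psi'(\eta_i)\}\Big|
\le C\sqrt{n\log N}.
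\]
Indeed, if $Y_k$ denotes the sum, then $\exp(uY_k-Cu^2k)$ is a
supermartingale for $|u|\le c$. Apply the maximal inequality with
$u=\pm c\sqrt{(\log N)/n}$.

\medskip\textit{Lemma 1.} The function $R(S,\cdot)$ is continuous, and
$0\le R(S,\cdot)\le C(N-|S|)q$. If $|S|<N$, the following hold.

(i) If $i\notin S$ and $G$ is concave with $G\ge D_j$ for all $j\notin S$,
then
\[D_i+R(S\cup i,\cdot)\le R(S,\cdot)\le G+R(S\cup i,\cdot).\]

(ii) If $z$ is safe at $S$, then $z(s)\le D_j(s)+R(S\cup j,s)$ for some
$j\notin S$ and some $s$.

(iii) If $z$ is not safe at $S$, then for each $j\notin S$ there is
$\sigma\in[0,1]$ such that $z-\ell_{\sigma,j}$ is not safe at $S\cup j$.

\smallskip\textit{Proof.} The bounds on $R$ follow from (a) by backward
induction. They give continuity at $0$ and $1$, and concavity gives it
elsewhere.

The first inequality in (i) is immediate from (\ref{reserve}). The second is
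clear if $|S|=N-1$. For smaller $S$ and $j\notin S\cup i$, backward induction
and the first inequality give
\[
D_j+R(S\cup j,\cdot)\le D_j+G+R(S\cup\{i,j\},\cdot)\le G+R(S\cup i,\cdot).
\]
The last expression also bounds the term $j=i$, and it is concave. It
therefore bounds $R(S,\cdot)$.

If (ii) failed, then by compactness $z-\eps$ would majorize the maximum in
(\ref{reserve}) for some $\eps>0$. Being affine, it would majorize
$R(S,\cdot)$, so $z$ would not be safe.

For (iii), the function $\phi=z-R(S\cup j,\cdot)$ is convex, and $\phi>D_j$
by (i). Let $\sigma$ minimize $\phi-D_j$ on $[0,1]$. For any $s$ and
$0<u\le1$,
\[
\phi(s)-\phi(\sigma)\ge\frac{\phi(\sigma+u(s-\sigma))-\phi(\sigma)}{u}
\ge\frac{D_j(\sigma+u(s-\sigma))-D_j(\sigma)}{u}.
\]
Letting $u\to0$ and using (c) gives
$\phi(s)-\ell_{\sigma,j}(s)\ge\phi(\sigma)-D_j(\sigma)>0$ for all $s$.
\hfill$\Box$

\medskip
By (c) and Lemma~1(ii), if $z$ is safe at $\emptyset$ then a list can be
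extended safely to length $N$, where it is terminal. Thus
$t_\theta(z,N)\le N$. Taking $G=Cq$ in Lemma~1(i) gives a constant $C_0$ with
\begin{equation}\label{lip}
R(S\cup F,s)\ge R(S,s)-C_0|F|s\qquad\mbox{whenever }|S\cup F|\le N .
\end{equation}
Note also that a pair is terminal if and only if $0$ or $1$ is a witness.

The next lemma is the change of measure behind the lower bounds of Hoeffding
(1960) and Lai (1981), in a form that needs no limiting information rate.

\medskip\textit{Lemma 2.} Consider a test with error probabilities at most
$\alpha,\beta$ at $\theta_+,\theta_-$. Under a law $Q$, let $X_i$ have a
conditional density $g_i$ from the exponential family, with natural parameter
in $\Lambda$ determined by the past and $j_i$. Put
$\omega_i=(\KL(g_i,f_{\theta_+,j_i}),\KL(g_i,f_{\theta_-,j_i}))$. Then, with
$h_0=C\sqrt{N\log N}$, each of the events
\[
\Big\{T\le N,\ \mbox{reject},\ \sum_{i\le T}\omega_i(0)<A-h_0\Big\},\qquad
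\Big\{T\le N,\ \mbox{accept},\ \sum_{i\le T}\omega_i(1)<B-h_0\Big\}
\]
has $Q$-probability at most $2N^{-2}$.

\smallskip\textit{Proof.} Let
$L_k=\sum_{i\le k}\log\{g_i(X_i)/f_{\theta_+,j_i}(X_i)\}$. Then
$L_k-\sum_{i\le k}\omega_i(0)$ is a sum of the form in (d). Outside an event
of probability $N^{-2}$, the first event therefore implies
$L_T\le A-2\log N$. Moreover,
\[
Q\{T\le N,\ \mbox{reject},\ L_T\le A-2\log N\}
\le e^AN^{-2}P_{\theta_+}\{\mbox{reject}\}\le N^{-2}.
\]
The second event is treated in the same way. \hfill$\Box$

\subsection*{Proof of Theorem 2}

\emph{Part (iii).} Let $\theta\le\theta_-$, the other case being symmetric.
Then $w_j=(I_j(\theta,\theta_+),0)$. List the items in decreasing order of
$I_j(\theta,\theta_+)$. For all $j\notin S_k$ we have
$w_{j_{k+1}}\ge w_j\ge D_j$. By Lemma~1(i) with $G=w_{j_{k+1}}$, a witness
for $z-w_{S_k}$ at $S_k$ is also a witness for $z-w_{S_{k+1}}$ at $S_{k+1}$.
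So the list stays safe, and becomes terminal by step $N$. No set of $k$ items
has more expected evidence than $S_k$, which proves (iii).

\medskip\emph{Part (i).} Take $N$ so large that $h\ge h_0$, and write
$t=t_\theta(z_0-h,N)$. First let $\theta\in[\theta_-,\theta_+]$, and take any
test in $\cT^\circ_{\alpha,\beta,N}$. Define $Q$ and
$Z_k=z_0-h-\sum_{i\le k}\omega_i$ recursively as follows. If $Z_k$ is safe at
$S_k$, let $g_{k+1}=f_{\theta,j_{k+1}}$. Otherwise let
$g_{k+1}=g_{\sigma,j_{k+1}}$ with $\sigma$ from Lemma~1(iii), so that
$Z_{k+1}$ is not safe at $S_{k+1}$.

By Lemma~2, $Z_T$ is terminal with $Q$-probability at least $1-4N^{-2}$.
Safety, once lost, is never regained, so on this event all of $Z_0,\dots,Z_T$
are safe. Hence on this event $g_i=f_{\theta,j_i}$ and $\omega_i=w_{j_i}$ for
all $i\le T$. It follows that the event has the same probability under
$P_\theta$ as under $Q$, and that on it $j_1,\dots,j_T$ is a $\theta$-plan
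for $z_0-h$. Thus $z_0-h$ is safe at $\emptyset$, $t\le N$, and
$E_\theta T\ge(1-4N^{-2})t$. Consequently
\begin{equation}\label{low1}
V_\theta(N)\ge V^\circ_\theta(N)\ge t-1
\qquad\mbox{for }\theta\in[\theta_-,\theta_+].
\end{equation}

Next let $\theta\le\theta_-$; the case $\theta\ge\theta_+$ is symmetric. By
(iii), $t\le N$ is the least number of items whose values
$I_j(\theta,\theta_+)$ sum to at least $A-h$. Apply Lemma~2 with
$Q=P_\theta$. For a test in $\cT_{\alpha,\beta,\infty}$ it gives
\[
P_\theta\{T<t\}\le P_\theta\{\mbox{accept}\}+2N^{-2}\le\beta+2N^{-2}\le1/N .
\]
For a test in $\cT^\circ_{\alpha,\beta,N}$, since
$I_j(\theta,\theta_-)\le I_j(\theta,\theta_+)$, it gives
$\sum_{i\le T}I_{j_i}(\theta,\theta_+)\ge\min(A,B)-h$ with probability at
least $1-4N^{-2}$. As $I_j(\theta,\theta_+)\ge c$, at most $C|A-B|+1$ further
items then bring the sum to $A-h$. Therefore, for
$\theta\notin(\theta_-,\theta_+)$,
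\begin{equation}\label{low2}
V_\theta(N)\ge V_\theta(\infty)\ge t-1,\qquad
V^\circ_\theta(N)\ge t-C|A-B|-2 .
\end{equation}

\medskip\emph{Part (ii).} We first show that $z_k$ is safe at $S_k$ for all
$k\le M$, whatever the responses. In Stage~1 this follows from (\ref{lip}),
because $z_0+h$ is safe at $\emptyset$ and $h\ge C_0m$ for large $K_1$. In
Stage~2 the plan exists because $z_0+h/2$ is safe at $\emptyset$. There
$e^\pm\ge1/N$, so $z_{k+1}\le z_k+\log N$ and the check preserves safety. In
Stage~3, Lemma~1(ii) supplies $j$ and $s$, and the definition of $g_{s,j}$
gives
\begin{equation}\label{det}
z_{k+1}(s)=z_k(s)-D_j(s)\qquad\mbox{for every response}.
\end{equation}
So $s$ is a witness at $S_{k+1}$. Since a safe pair is terminal at time $N$,
we have $M\le N$.

Each factor $e^+$ is a nonincreasing function of $X$ with conditional mean
$1$ at $\theta_+$. The family (\ref{model}) is stochastically increasing in
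$\theta$, so the product of these factors is a nonnegative supermartingale
under every $\theta\ge\theta_+$. Rejection requires the product to reach
$e^A$, which has probability at most $\alpha$ by the maximal inequality. The
type~II error is bounded in the same way. Thus the test is in
$\cT_{\alpha,\beta,N}$.

Now fix $\theta\in\Theta$. The function
$\lambda\mapsto\sum_{i\le m}\psi'(\tau_{j_i}(\lambda))$ increases at rate at
least $cm$ on $\Theta$. By (d), with probability at least $1-N^{-2}$,
\begin{equation}\label{pilot}
N|\hth-\theta|\le CN\sqrt{(\log N)/m}\le Cr_N .
\end{equation}
In Stage~2, with $\gamma_j=\tau_j(\hth)-\tau_j(\hth\vee\theta_+)$,
\[
\log e^+\ge\log(1-1/N)+w_j^{\hth}(0)
+\gamma_j\{X-\psi'(\tau_j(\theta))\}-C|\hth-\theta|,
\]
and similarly for $e^-$. Sum these inequalities, apply (d) twice, and note
that at most $m$ planned items are skipped. We obtain an event of probability
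at least $1-3N^{-2}$ on which (\ref{pilot}) holds and
\begin{equation}\label{track}
z_k\le z_0-w_U^{\hth}+Cr_N
\end{equation}
whenever Stage~2 has worked through an initial segment $U$ of the plan, so
that $S_k=U\cup S_m$.

On this event no check fails. To see this, suppose that the test has not
stopped and that the item $j\notin S_m$ follows $U$ in the plan. Then $k<N$.
Let $s$ be the plan's witness at $U\cup j$. By (\ref{track}) and (\ref{lip}),
\[
z_k(s)+\log N\le R(U\cup j,s)-h/2+Cr_N
\le R(S_k\cup j,s)+C_0m-h/2+Cr_N,
\]
which is at most $R(S_k\cup j,s)$ for large $K_1$. By (\ref{track}) again,
$z_k$ is terminal by the end of the plan. Finally, (b) and (\ref{pilot}) show
that, for large $K_1$, every $\theta$-plan for $z_0+h$ is a $\hth$-plan for
$z_0+h/2$. Hence $M\le m+t_\theta(z_0+h,N)$ on this event, and
\[
E_\theta M\le t_\theta(z_0+h,N)+m+3/N\le t_\theta(z_0+h,N)+h.
\]
This completes the proof. \hfill$\Box$

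\subsection*{Proof of Theorem 1}

It remains to pass from $z_0-h$ to $z_0+h$. We do this by placing extra items
at the front of a plan, so that no continuity of $t_\theta$ is needed.

\medskip\textit{Lemma 3.} Let $z\ge\kappa N/2$ be safe at $\emptyset$, and
let $N$ be large. There are a number $h'\le Ch$ and an integer $k\le Ch$ such
that, for all $\theta\in\Theta$,
\begin{align}
t_\theta(z+(3h,-h'),N)&\le t_\theta(z,N)+k,\label{ex1}\\
t_\theta(z+3h,N+k)&\le t_\theta(z,N)+k
\qquad\mbox{if }|J|\ge(1+\kappa)N.\label{ex2}
\end{align}

\textit{Proof.} Take a shortest $\theta$-plan for $z$. Fix a witness $s$ for
each initial segment $S$, choosing $s\in\{0,1\}$ for the whole list, and let
$s_0$ be the witness for $\emptyset$. By (a)--(c) and Lemma~1, for every
$j\in J$,
\[
\kappa N/2\le z(s)\le w_S(s)+CNq(s)\le CNw_j(s).
\]
Hence there is a constant $c_1>0$ such that
\begin{equation}\label{wit}
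w_j(s)\ge c_1\ \mbox{ for all $j$ and all these witnesses},\qquad
s_0\ge q(s_0)\ge c_1 .
\end{equation}
Let $k=\lceil C_1h\rceil$, where $C_1\ge3/c_1$ is a large constant, and let
$h'=C_0k+3h/c_1$.

To prove (\ref{ex1}), put $z'=z+(3h,-h')$, so that
$z'(s)\le z(s)+3h-sh'$. Then $z'(s_0)\le z(s_0)-C_0ks_0$, so by (\ref{lip})
$z'$ is safe at every set of at most $k$ items. In particular
$t_\theta(z',N)\le N$, which suffices if $t_\theta(z,N)>N-k$. Otherwise
choose a set $F$ of $k$ items outside the plan and put it at the front. The
segments within $F$ are safe by what was just shown. For an old segment $S$
with witness $s$, (\ref{wit}) and (\ref{lip}) give
\[
(z'-w_{S\cup F})(s)\le R(S,s)+3h-sh'-c_1k\le R(S,s)-C_0ks\le R(S\cup F,s).
\]
The last witness is still $0$ or $1$, so the new list is a plan for $z'$.

The proof of (\ref{ex2}) requires a finer account of what each item
contributes to the reserve. We claim that for every $S$ with $|S|\le N$ and
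every $s$, there are numbers $0\le d_j\le\max_{i,u}D_i(u)$, $j\notin S$, such
that for all $F\subset J$ with $|F|\le k$,
\begin{equation}\label{account}
\sum_{j\notin S}d_j=R_N(S,s),\qquad
R_{N+k}(S\cup F,s)\ge\sum_{j\notin S\cup F}d_j .
\end{equation}
If $|S|=N$, take $d_j=0$. Otherwise, the value of the concave majorant in
(\ref{reserve}) is a convex combination of two values:
\[
R_N(S,s)=\sum_{l=1}^2\pi_l\{D_{i_l}(s_l)+R_N(S\cup i_l,s_l)\},\qquad
s=\sum_{l=1}^2\pi_ls_l .
\]
By backward induction, let $d^{(l)}$ be the numbers for $(S\cup i_l,s_l)$,
extended by $d^{(l)}_{i_l}=D_{i_l}(s_l)$. Then
\[R_{N+k}(S\cup F,s_l)\ge\sum_{j\notin S\cup F}d_j^{(l)}.\]
For $i_l\in F$ this is the induction hypothesis. For $i_l\notin F$ it follows
from that hypothesis and the first inequality of Lemma~1(i), since
$|S\cup F|<N+k$. By concavity of $R_{N+k}(S\cup F,\cdot)$, the numbers
$d=\sum_l\pi_ld^{(l)}$ satisfy (\ref{account}).

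Backward induction also gives
\[
R_N(S,\cdot)\le\sum_{j\notin S}(D_j-c_0q)+c_0(N-|S|)q,
\]
because the right side is concave and nonnegative, and decreases by exactly
$D_i$ when $i$ is added to $S$. With (\ref{account}), this says that
\begin{equation}\label{spare}
\sum_{j\notin S}\{D_j(s)-d_j\}\ge c_0(|J|-N)q(s).
\end{equation}

Now consider the following functions of $j\in J$, at most $N+2$ in number.
The first is $D_j(s_0)-d_j$, with $d$ taken for $(\emptyset,s_0)$. The others
are $\{w_j(s)-d_j\}1_{\{j\notin S\}}$, one for each segment $S$ of the plan,
with $d$ taken for $S$ and its witness $s$. All are bounded in absolute value
by $C$. By (\ref{spare}) and (\ref{wit}), the first has sum at least
$c(|J|-N)$. Each of the others has sum at least
\[
(|J|-N)\min_j\{w_j(s)-D_j(s)+c_0q(s)\}\ge c(|J|-N),
\]
because $w_j\ge D_j$, $c_0q\ge cD_j$ and $w_j(s)\ge c_1$. Since
$|J|\ge(1+\kappa)N$, each function has average at least a constant $c_2>0$
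over $J$.

Let $F$ be a uniformly random $k$-subset of $J$. By Hoeffding's (1963)
inequality for sampling without replacement, the sum of any one of these
functions over $F$ is below $c_2k/2$ with probability at most $e^{-ck}$. For
large $N$ we have $(N+2)e^{-ck}<1$. So if $C_1\ge6/c_2$, there is an $F$ on
which all the sums are at least $3h$.

List this $F$ first, followed by the old plan with the items of $F$ deleted.
For an old segment $S$ with witness $s$, (\ref{account}) gives
\[
(z+3h-w_{S\cup F})(s)\le R_N(S,s)-\sum_{j\in F\setminus S}d_j
\le R_{N+k}(S\cup F,s).
\]
For a segment $F'\subset F$, (\ref{account}), Lemma~1(i) and (c) give
\[
z(s_0)+3h\le\sum_{j\in F}D_j(s_0)+R_{N+k}(F,s_0)
\le w_{F'}(s_0)+R_{N+k}(F',s_0).
\]
The last witness is again $0$ or $1$. So the new list is a plan for $z+3h$
with maximum length $N+k$, which proves (\ref{ex2}). \hfill$\Box$

\medskip
To prove Theorem~1, apply Lemma~3 to $z=z_0-h$, which is safe at $\emptyset$
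by Theorem~2(i). For part (i), run the three-stage test from
$z_0'=(A,B-2h-h')$, and note that $z_0'+h\le z+(3h,-h')$. For part (ii), run
it from $z_0$ with maximum length $N+k$. Its margin is then
$K_1r_{N+k}\le2h$, and $z_0+2h=z+3h$. The left sides of (\ref{ex1}) and
(\ref{ex2}) are finite, so Theorem~2(ii) applies in both cases. It gives the
stated error and length bounds, and
\[
E_\theta M\le t_\theta(z_0-h,N)+k+2h\qquad\mbox{for all }\theta\in\Theta .
\]
Combining this with (\ref{low1}) and (\ref{low2}) proves (i)--(iii).
\hfill$\Box$

\subsection*{Proof of Theorem 3}

Put $\Delta=N^{-1/3}$. Here
$I_j(\theta,\lambda)=\int_\theta^\lambda(\lambda-v)\psi''(\tau_j(v))\,dv$,
and $\psi''$ is even, strictly decreasing on $(0,\infty)$ and at most $1/4$.
Hence
\[
u:=I_{\rm hard}(0,1)=I_{\rm easy}(0,-1)>I_{\rm easy}(0,1)=I_{\rm hard}(0,-1).
\]
Let $u_\Delta=I_{\rm hard}(-\Delta,1)$. For large $N$,
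\begin{equation}\label{rasch}
u_\Delta\ge u+c\Delta,\qquad I_{\rm easy}(-\Delta,1)\le u_\Delta-c,\qquad
I_j(-\Delta,-1)\le u\ \mbox{ for all }j .
\end{equation}

Consider the 2-SPRT that uses only hard items and the Stage~3 factors with
$s=(1+\Delta)/2$, for which $g_{s,j}=f_{-\Delta,j}$. It meets the error
bounds by the argument used for Theorem~2(ii). Since $D_{\rm hard}(1/2)>.09$
and $A=N/20$, (\ref{det}) shows that it stops before $N$. So
$\cT_{\alpha,\alpha,N}$ is nonempty. The increments are bounded, so Wald's
identity and symmetry give
\begin{equation}\label{oracle}
u_\Delta V_{\pm\Delta}(N)\le A+C .
\end{equation}

Now take a test in $\cT^\circ_{\alpha',\alpha',2N}$, and let $n_{\rm easy}$
and $n_{\rm hard}$ count the items it uses. Put $A'=A-2\eps N^{2/3}$, and
apply Lemma~2 with $\alpha'$ and $2N$, noting that $h_0=o(N^{2/3})$. With
$P_{-\Delta}$-probability at least $1-N^{-2}$, either
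$\sum_{i\le T}I_{j_i}(-\Delta,1)\ge A'$ or
$\sum_{i\le T}I_{j_i}(-\Delta,-1)\ge A'$. By (\ref{rasch}), the first case
gives $u_\Delta T\ge A'+cn_{\rm easy}$, and the second gives
$u_\Delta T\ge A'u_\Delta/u\ge A'+cN^{2/3}$. In both cases
\begin{equation}\label{waste}
u_\Delta T\ge A'+c\min(n_{\rm easy},N^{2/3}),
\end{equation}
with $c$ independent of $\eps$. The same holds under $P_\Delta$ with
$n_{\rm hard}$ in place of $n_{\rm easy}$. For large $N$, either inequality
implies $T\ge n:=\lfloor N^{2/3}\rfloor$.

Let $\Omega$ be the event that at least $n/2$ of the first $\min(T,n)$ items
are easy. The information between $P_{-\Delta}$ and $P_\Delta$ up to that
time is at most $n(2\Delta)^2/8\le1/2$. Pinsker's inequality then gives
$P_{-\Delta}(\Omega)+P_\Delta(\Omega^c)\ge1/2$, so one of the two terms is at
least $1/4$. On $\Omega$ we have $n_{\rm easy}\ge n/2$, and on
$\Omega^c\cap\{T\ge n\}$ we have $n_{\rm hard}\ge n/2$. By (\ref{waste}), for
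one of $\theta=\pm\Delta$,
\[
u_\Delta E_\theta T\ge A-2\eps N^{2/3}+cN^{2/3}-C .
\]
Subtracting (\ref{oracle}) and taking $\eps$ small completes the proof.
\hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aumann, R. J. and Maschler, M. (1995). \emph{Repeated Games with Incomplete
Information}. MIT Press.

Bartroff, J., Finkelman, M. and Lai, T. L. (2008). Modern sequential analysis
and its applications to computerized adaptive testing. \emph{Psychometrika}
73, 473--486. arXiv:1106.2559.

Bassamboo, A., Deep, V., Juneja, S. and Zeevi, A. (2020). Discriminative
learning via adaptive questioning. arXiv:2004.05442.

Cesa-Bianchi, N., Lugosi, G. and Stoltz, G. (2006). Regret minimization under
partial monitoring. \emph{Math. Oper. Res.} 31, 562--580.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23,
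493--507.

Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math.
Statist.} 30, 755--770.

Clerico, E., Wegel, T., Azangulov, I. and Rebeschini, P. (2026).
Time-sensitive anytime-valid testing. arXiv:2605.06521.

Degenne, R. and Serr\'e, G. (2026). The optimal rates of sequential testing
and bandit identification. arXiv:2612.05673.

Deshmukh, A., Veeravalli, V. V. and Bhashyam, S. (2021). Sequential
controlled sensing for composite multihypothesis testing. \emph{Sequential
Analysis} 40, 259--289.

Hayashi, M. (2009). Discrimination of two channels by adaptive methods and
its application to quantum system. \emph{IEEE Trans. Inform. Theory} 55,
3807--3820.

Hoeffding, W. (1960). Lower bounds for the expected sample size and the
average risk of a sequential procedure. \emph{Ann. Math. Statist.} 31,
352--368.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random
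variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Keener, R. (1984). Second order efficiency in the sequential design of
experiments. \emph{Ann. Statist.} 12, 510--532.

Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference
and design. \emph{Ann. Math. Statist.} 34, 705--750.

Lai, T. L. (1981). Asymptotic optimality of invariant sequential probability
ratio tests. \emph{Ann. Statist.} 9, 318--333.

Lai, T. L. and Shih, M.-C. (2004). Power, sample size and adaptation
considerations in the design of group sequential clinical trials.
\emph{Biometrika} 91, 507--528.

Lorden, G. (1976). 2-SPRT's and the modified Kiefer-Weiss problem of
minimizing an expected sample size. \emph{Ann. Statist.} 4, 281--291.

Malyutov, M. B. and Tsitovich, I. I. (2000). Asymptotically optimal
sequential hypothesis testing. \emph{Problems Inform. Transmission} 36,
370--382.

M\"uller, H.-H. and Sch\"afer, H. (2001). Adaptive group sequential designs
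for clinical trials: Combining the advantages of adaptive and of classical
group sequential approaches. \emph{Biometrics} 57, 886--891.

Nitinawarat, S., Atia, G. K. and Veeravalli, V. V. (2013). Controlled sensing
for multihypothesis testing. \emph{IEEE Trans. Automat. Control} 58,
2451--2464.

Novikov, A. (2008). Sequential multiple hypothesis testing in presence of
control variables. arXiv:0812.2712.

Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests
of power one. \emph{Ann. Statist.} 2, 415--436.

}

\end{document}
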